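# Gluing Markov Chain Samplers: The Price of Not Knowing Which One Works

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational parallel tempering (PT) guards a learned reference against failure by gluing it to a fixed one. The existing guarantee for this safeguard assumes idealized local exploration. We show that without this assumption, and with untuned annealing schedules, the glued sampler can be exponentially worse than standard PT. We then address the general problem of combining Markov kernels with a common invariant distribution, reversible or not, so as to compete with the best of them. Our method switches between the kernels after runs of heavy-tailed length. From a stationary start and with a budget of $B$ steps, the effective sample sizes of a fixed number of kernels add, up to a factor $O(\log^2 B)$, for every square-integrable test function. (Our effective sample size gives no credit for antithetic cancellation.) For arbitrary kernels this factor is optimal among all methods based on simulating them, including adaptive and nonlinear ones. Among nonadaptive linear methods for $m\ge2$ kernels, the optimal loss is $(4m/\pi^2+o(1))\ln^2B$, and our method attains it. Finally, when the fixed leg has a finite relaxation time, we obtain PT error bounds that require no mixing of the variational leg, and prove convergence of a safeguarded moment-matching procedure.

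## 1 Introduction

Parallel tempering (PT) samples from a target $\pi_1$ by exchanging states along a path of distributions that begins at a tractable reference. Surjanovic, Syed, Bouchard-Côté and Campbell [1] showed that fitting the reference to the target can greatly accelerate PT, but that a fitted reference may forget a mode. Their remedy is to attach two paths, or *legs*, to the target: one from the fitted reference $q_\phi$ and one from a fixed reference $\pi_0$. They proved that the rates at which the two legs deliver reference samples add. Their proof assumes *efficient local exploration* (ELE), under which one exploration step makes the log-likelihood ratio independent of its previous value. ELE generally fails for the multimodal targets that make the safeguard necessary.

The underlying question concerns all of Markov chain Monte Carlo (MCMC). Given several valid samplers, can one obtain a Monte Carlo error close to that of the best, without knowing which it is? Comparing their outputs does not settle the matter, because a sampler that has missed a mode can look better than one that has not.

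For reversible kernels $P_1,\dots,P_m$, choosing one at random at each step suffices. By a Dirichlet form comparison [3], the asymptotic variance of the mixture satisfies $\sigma^2+\operatorname{Var}f\le m(\sigma_i^2+\operatorname{Var}f)$ for every $i$. But modern PT is non-reversible [2], and non-reversible kernels can undo one another. For example, the left and right shifts of an i.i.d. sequence each produce independent samples, while their mixture has variance of order $B^{-1/2}$ after $B$ steps [4].

In this work, we determine the price of combining arbitrary samplers. The method repeatedly selects a sampler at random, runs it for $t$ steps with probability proportional to $t^{-2}$, and records only the final state. We show that from a stationary start, with a budget of $B$ steps and a fixed number of samplers, effective sample sizes add up to a factor $O(\log^2B)$ (Theorem 2). Invariance is the only assumption on the kernels. Effective sample size is defined conservatively in Section 2, and agrees with the usual notion when autocorrelations are nonnegative.

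We then show that a loss of order $\log^2B$ is unavoidable for any method that learns about the test function only at simulated states (Theorem 3). Among nonadaptive linear methods, even our leading constant is optimal. These lower bounds use general kernels, and we do not claim them for PT legs.

Finally, we return to variational PT. The original gluing can lose an exponential factor when its schedules are untuned (Proposition 1). With reversible exploration and a local aperiodicity condition, its asymptotic variance for bounded test functions is within constants of that of standard PT (Proposition 6). For the new gluing, a finite relaxation time of the fixed leg is the only mixing assumption needed to tune the reference, given three simple safeguards (Theorem 4 and Corollary 5).

**Related work.** The closest idea is the universal restart strategy of Luby, Sinclair and Zuckerman [5], which divides a budget equally among dyadic run lengths and loses one logarithm. We borrow this allocation. Their setting differs in that a successful run announces itself and runs do not interact. Bandit methods choose among independent unbiased estimators [6], and Stein discrepancies have been used to combine local samplers [7]. Random run lengths are familiar from Hamiltonian Monte Carlo [8]. Variance comparisons are known for alternating reversible kernels [9] and for kernels sharing a skew-reversible structure [10], and Proposition 6 builds on that approach. Chatterjee [11] characterizes the worst-case convergence of averages for a single non-reversible chain. Analyses of PT without ELE bound the spectral gap of one ladder under conditions on the target [12, 13, 14]. Error bounds for rare adaptation assume contraction uniformly over the tuning parameter [15]. Our upper bounds use the forward–backward martingale method [16] and a Feynman–Kac estimate of Wu [17]. To our knowledge, no earlier work gives a guarantee for each test function when arbitrary kernels are combined, or a matching lower bound.

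## 2 Background

Let $P$ be a Markov kernel with invariant distribution $\Pi$ on a standard Borel space, and let $(X_s)$ be the stationary chain. For $f\in L^2(\Pi)$, define
$$
v_n(P,f)=\max_{1\le t\le n}\frac1t\operatorname{Var}\Big(\sum_{s=1}^t f(X_s)\Big),\qquad 
\mathrm{ESS}_n(P,f)=\frac{n\operatorname{Var}_\Pi f}{v_n(P,f)},
$$
the latter for nonconstant $f$. The average of $n$ steps has variance at most $v_n/n$. If the autocorrelations of $f$ are nonnegative, equality holds and $\mathrm{ESS}_n$ is the usual effective sample size. In general, the maximum withholds credit for antithetic cancellation. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2$ inner product and norm. The symbol $\pi$ without a subscript denotes the number.

A PT *leg* consists of a reference $q$, a schedule $0=\beta_0<\dots<\beta_N=1$, and one chain for each distribution proportional to $q^{1-\beta_k}\pi_1^{\beta_k}$. An iteration of non-reversible PT (NRPT) [2] applies an invariant exploration kernel to each chain, and then proposes Metropolis swaps between neighbours. Even and odd pairs take turns. We call two consecutive iterations a *sweep*.

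*Standard NRPT* uses one leg, with reference $\pi_0$. *Stabilized PT* [1] adds a leg with reference $q_\phi$, shares the target chain between the legs, and runs NRPT on the resulting line of chains. Its invariant distribution $\Pi$ is the product of the distributions of all chains. In both algorithms we record the target chain once per sweep, just after its proposed swap with the fixed leg.

On the two-leg space, let $P_F$ be one NRPT sweep of the fixed leg, including the target, with all other chains held still. Define $P_V$ in the same way for the variational leg. Both kernels preserve $\Pi$. For a function $f$ of the target chain, $v_n(P_F,f)$ and $v_n(P_V,f)$ describe each leg run on its own.

## 3 Gluing arbitrary samplers

One might hope that attaching a second leg could at worst waste its own computation. The following result shows that it can also disable the first leg.

**Proposition 1 (Failure of deterministic gluing).** *For every $N\ge2$, there are a target on three points, two exactly sampled references with full support, two schedules with $N+2$ points each, reversible exploration kernels, and a function $|f|\le1$ with the following property. For $n=2^N$, we have $v_n(P_F,f)\le6$, while the average of $f$ over $n$ sweeps of stationary stabilized PT has variance at least $1/(3N)$.*

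Standard NRPT therefore has variance at most $6\cdot2^{-N}$ in this example. The cause of the failure is resonance. States circulate around the two legs with the same period, so a state refused by the fixed leg meets the same obstacle on every return. The schedules are deliberately untuned, but the example rules out a guarantee for all schedules without further assumptions.

### 3.1 Switching after heavy-tailed runs

Let $P_1,\dots,P_m$ preserve $\Pi$. For variational PT, take $P_1=P_F$ and $P_2=P_V$.

> **Algorithm 1: Heavy-tailed switching**
>
> **Require:** kernels $P_1,\dots,P_m$, initial state $x$, horizon $n$, integer cap $H\ge1$.
>
> Set $s\gets0$ and $c\gets\sum_{t=1}^Ht^{-2}$. Repeat:
> 1. Draw $E$ from the exponential distribution with rate $mc$. Record $x$ with weight $\min(E,n-s)/n$.
> 2. Set $s\gets s+E$. If $s\ge n$, **return** the weighted states.
> 3. Draw $i$ uniformly from $\{1,\dots,m\}$, and draw $T\in\{1,\dots,H\}$ with $\Pr(T=t)=t^{-2}/c$.
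> 4. Update $x$ by $T$ steps of $P_i$.

The weighted average of $f$ is $\hat f=n^{-1}\int_0^nf(X_s)\,ds$, where $(X_s)$ is the jump process with generator
$$
L=\sum_{i=1}^m\sum_{t=1}^Ht^{-2}(P_i^t-I).
$$
The expected number of kernel steps is at most $mn(1+\ln H)$.

Every dyadic range of run lengths receives about the same share of the budget, so a sampler that needs long uninterrupted runs gets them. The weight of a recorded state does not depend on the length of the preceding run, so a stuck sampler cannot dominate the average.

### 3.2 Additivity of effective sample sizes

**Theorem 2 (Variance of heavy-tailed switching).** *Let $P_1,\dots,P_m$ be any $\Pi$-invariant kernels. Run Algorithm 1 with $H=n$ from $X_0\sim\Pi$, and put*
$$
\Gamma=\Big(\sqrt{\tfrac4{\pi^2}\ln n+36}+\sqrt{3m}\Big)^2 .
$$
*For every decomposition $f=f_1+\dots+f_m$ in $L^2(\Pi)$,*
$$
\operatorname{Var}\hat f\le\frac\Gamma n\sum_{i=1}^mv_n(P_i,f_i).\tag{1}
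$$
*In particular, for nonconstant $f$,*
$$
\frac{\operatorname{Var}_\Pi f}{\operatorname{Var}\hat f}\ \ge\ \frac1\Gamma\sum_{i=1}^m\mathrm{ESS}_n(P_i,f).\tag{2}
$$

Applied to $P_F$ and $P_V$, inequality (2) is a counterpart of the restart rate identity of [1, Section 3.5] for Monte Carlo error. It holds for all references, schedules and invariant exploration kernels, with no condition on the tails of the target beyond $f\in L^2(\pi_1)$. One logarithm is lost in $\Gamma$ and one in the running time.

Inequality (1) says more. The combination works whenever each sampler handles its own part of $f$, even if none handles all of it. The algorithm does not need to know the decomposition.

### 3.3 Optimality

A *method with budget $B$* receives $X_0\sim\Pi$. It may repeatedly select any state $x$ generated so far and any index $i$, and draw a new state from $P_i(x,\cdot)$. The expected number of draws is at most the integer $B$. It may evaluate $f$ only at generated states, and it outputs an estimate $\hat f$ of $\Pi f$. Its choices may depend on everything it has seen, and even on full knowledge of $\Pi$ and the kernels.

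The *price* of a method is
$$
\sup\ \frac{B\,\mathbb E(\hat f-\Pi f)^2}{\min_iv_B(P_i,f)},
$$
where the supremum is over all $\Pi$, all invariant $P_1,\dots,P_m$, and all nonconstant $f\in L^2(\Pi)$. An oracle that knew the best index and ran that kernel alone would have price at most one.

A method is *nonadaptive linear* if it outputs a weighted sum of the observed values of $f$, and its selections and weights are drawn in advance from a distribution that does not depend on the problem. The weights sum to one but may be negative. This class includes mixtures, cycles, branching schemes and Algorithm 1.

**Theorem 3 (The price of combining samplers).** *Fix $m\ge2$.*

1. *Algorithm 1, with $n=H=\lfloor B/(m+m\ln B)\rfloor$, has price at most $(4m/\pi^2+o(1))\ln^2B$ as $B\to\infty$.*
2. *Every method with budget $B$ has price at least $(\ln B)^2/3200$.*
3. *Every nonadaptive linear method has price at least $(4m/\pi^2-o(1))\ln^2B$.*

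The example for part 2 has two modes, and with constant probability only one is visited. The two kernels then suggest answers that differ by order $\ln B$ standard errors. Either kernel could be right, depending on the values of $f$ in the unvisited mode, so no diagnostic can decide between them.

### 3.4 Tuning the variational reference

The tuning result of [1, Section 3.3] assumes a spectral gap that is uniform in $\phi$, bounded sufficient statistics, and stationarity at the start of each round. With Algorithm 1, a mixing condition on standard NRPT is enough.

**Assumption A.** There is an integer $t_*\ge1$ such that $\|P_F^{t_*}g\|\le\|g\|/2$ for every centred, square-integrable function $g$ of the fixed leg, including the target.

**Theorem 4 (Protection by the fixed leg).** *Suppose Assumption A holds. Run Algorithm 1 with kernels $P_F,P_V$ and any cap $H\ge2t_*$. Let $f\in L^2(\pi_1)$ be a function of the target chain. Whatever the reference, schedule and invariant exploration kernels of the variational leg, the following hold for all $n>0$.*

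1. *If $X_0\sim\Pi$, then $\operatorname{Var}\hat f\le(\ln H+96)\,v_H(P_F,f)/n$.*
2. *If $X_0\sim\nu$ and $|f-\pi_1f|\le b$, then $\mathbb E(\hat f-\pi_1f)^2\le32\,b^2t_*\big(1+\mathrm{KL}(\nu\|\Pi)\big)/n$.*

By part 1, the loss relative to standard NRPT need not grow with the budget. With $H=2t_*$ it is $O(\log^2H)$.

Now let $\{q_\phi\}$ be a minimal exponential family with open parameter space and sufficient statistic $\eta$. Fix the number of chains, the fixed leg, and an initial parameter $\phi_1$. In round $r=1,2,\dots$, proceed as follows.

- Initialize the fixed leg independently from $\pi_0$, and the remaining chains independently from $q_{\phi_1}$.
- Run Algorithm 1 with reference $q_{\phi_r}$ and $n=H=2^r$. Let $\hat\eta_r$ be the weighted average of $\eta\,1\{|\eta|\le r\}$ in the target chain.
- If $\mathbb E_\phi\eta=\hat\eta_r$ has a solution with $\mathrm{KL}(q_{\phi_1}\|q_\phi)\le r$, take it as $\phi_{r+1}$. Otherwise set $\phi_{r+1}=\phi_1$.

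The schedule and kernels of the variational leg may depend arbitrarily on earlier rounds.

**Corollary 5 (Convergence of tuning).** *Suppose Assumption A holds, and that $\mathrm{KL}(\pi_0\|\pi_1)$ and $\mathrm{KL}(q_{\phi_1}\|\pi_1)$ are finite. Suppose also that $\eta$ is $\pi_1$-integrable and that $\mathbb E_\phi\eta=\pi_1\eta$ has a solution $\phi_{\mathrm{KL}}$. Then $\phi_r\to\phi_{\mathrm{KL}}$ almost surely.*

### 3.5 When deterministic gluing is safe

Finally, we give a condition that excludes resonance in stabilized PT itself. Suppose all exploration kernels are reversible. On the chains of the fixed leg other than the target, let $K_F$ be the exploration step. Let $S_F$ be the swaps among these chains in the iteration that does not pair this leg with the target. For a stationary sequence $(Y_t)$, define its asymptotic variance as
$$
\limsup_{\rho\uparrow1}\Big(\operatorname{Var}Y_0+2\sum_{t\ge1}\rho^{2t}\operatorname{Cov}(Y_0,Y_t)\Big).
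$$

**Proposition 6 (Aperiodic legs).** *Suppose $K_FS_FK_F\succeq-(1-2\epsilon)I$ for some $0<\epsilon\le1/2$, and put $\kappa=(1-\epsilon)/\epsilon$. For every function $|f|\le1$ of the target chain, the asymptotic variances per sweep satisfy*
$$
\sigma^2_{\mathrm{stabilized}}\le\kappa^2\sigma^2_{\mathrm{standard}}+\kappa .
$$

The operator $K_FS_FK_F$ is a tensor product of operators on one or two chains, so the condition can be checked pair by pair. It holds whenever each swap in the fixed leg is independently skipped with probability $\epsilon$. In that case the comparison is with standard NRPT using the same skipping rule, which can be slower than the unmodified algorithm.

## 4 Conclusion

A fixed number of Markov chain samplers with a common invariant distribution can be combined, from a stationary start, at a price of order $\log^2B$. No method based on simulating arbitrary kernels does better. This gives variational PT a safeguard that does not depend on ELE. The results are theoretical: our finite-budget constants are large, and we have not evaluated Algorithm 1 empirically. It remains open whether resonance can occur under tuned schedules, and what the leading constant in Theorem 3 is for adaptive methods.

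## A Proof of Proposition 1

Take the state space $\{-1,0,1\}$ and $f(x)=x$. For small $\delta>0$, set
$$
\pi_1\propto(1,2\delta,1),\qquad\pi_0\propto(1,2/\delta,1),\qquad q\propto(\delta,2\delta,1).
$$
The fixed schedule consists of $0$, then $N$ distinct points of $[\frac12,\frac12+\delta]$, then $1$. Call these $N$ intermediate chains the *fixed block*. The variational schedule consists of $0$ and $\delta$, then $N-1$ distinct points of $[1-\delta,1)$, then $1$. Call its last $N$ chains, which include the target, the *target block*.

The references are sampled exactly. In the fixed block, exploration multiplies each state by an independent uniform sign. All other exploration kernels are the identity. These kernels are reversible.

As $\delta\to0$, the transition matrices and stationary distributions converge, and hence so do all variances up to time $2^N$. We may therefore work with the limit, which has the following form.

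- States in the fixed block have law $(\frac14,\frac12,\frac14)$. Those in the target block are uniform on $\{-1,1\}$. The remaining chains are constant.
- Every swap within a block is accepted. Swaps at the two outer ends of the blocks never change a value.
- The swap between the blocks is accepted exactly when the fixed block offers a nonzero state.

In one sweep, the swaps within a block apply each adjacent transposition once, so they compose to an $N$-cycle. Label the positions carried around by this cycle as *slots*, so that slot $k\bmod N$ of each block is at the junction in sweep $k$. Call a fixed-block slot *closed* if it holds $0$. Slots are closed independently with probability $1/2$, and their status never changes. An open slot gives the target a freshly drawn sign.

In standard NRPT, the recorded values at lag $s$ have covariance equal to the probability that the intervening slots are all closed. This probability is $2^{-\min(s,N)}$. Thus, for $n=2^N$,
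$$
v_n(P_F,f)\le1+2\sum_{s=1}^{n-1}2^{-\min(s,N)}\le5 .
$$

In stabilized PT, slot $k$ of the target block always faces slot $k$ of the fixed block. If the latter is closed, the former keeps its initial sign $y_k$ forever. Let $n_k$ count the appearances of slot $k$. Given the initial state, the average of $f$ has conditional mean $\sum_{k\text{ closed}}y_kn_k/n$. Its variance is therefore at least $\frac12\sum_k(n_k/n)^2\ge1/(2N)$. Taking $\delta$ small proves the result. ∎

## B Proof of Theorem 2

### B.1 Preliminary results

Define the nonnegative quadratic forms
$$
\mathcal E_i(u)=\sum_{t=1}^Ht^{-2}\langle u,(I-P_i^t)u\rangle,\qquad\mathcal E(u)=\sum_i\mathcal E_i(u)=-\langle u,Lu\rangle .
$$

**Lemma 7.** *Let $\Pi f=0$ and $\lambda>0$. Suppose $\langle f,u\rangle^2\le R\,(\lambda\|u\|^2+\mathcal E(u))$ for all $u\in L^2(\Pi)$. Then, at stationarity, $\operatorname{Var}\hat f\le(\lambda+2/n)R$.*

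*Proof.* Let $D=-(L+L^*)/2$ and $u=(\lambda+D)^{-1}f$. Then $\langle f,u\rangle=\lambda\|u\|^2+\mathcal E(u)$, so this quantity is at most $R$. The time-reversed process has generator $L^*$. Hence
$$
M=u(X_n)-u(X_0)-\int_0^nLu(X_s)\,ds,\qquad M^*=u(X_0)-u(X_n)-\int_0^nL^*u(X_s)\,ds
$$
are terminal values of Dynkin martingales, each with second moment $2n\mathcal E(u)$. Their average is $\int_0^nDu(X_s)\,ds$. Since $f=\lambda u+Du$, the triangle and Cauchy–Schwarz inequalities give
$$
\sqrt{\operatorname{Var}\hat f}\le\lambda\|u\|+\sqrt{2\mathcal E(u)/n}\le\sqrt{\lambda+2/n}\,\sqrt{\lambda\|u\|^2+\mathcal E(u)}.\qquad∎
$$

The next lemma is the key step. It converts the performance of a possibly non-reversible kernel into a bound on a quadratic form, which other kernels can only increase.

**Lemma 8.** *If $\Pi g=0$, then for all $u\in L^2(\Pi)$ and $\lambda>0$,*
$$
\langle g,u\rangle^2\le v_H(P_i,g)\Big(\frac2{\pi^2}\ln H+18+\frac3{H\lambda}\Big)\big(\lambda\|u\|^2+\mathcal E_i(u)\big).
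$$

*Proof.* Write $v=v_H(P_i,g)$. Let $(Y_t)_{t\in\mathbb Z}$ be the stationary $P_i$-chain. Its time shift is unitary. Let $\mu_g$ and $\mu_u$ be the spectral measures of $g(Y_0)$ and $u(Y_0)$ on $(-\pi,\pi]$, and put
$$
\psi(\omega)=\sum_{t=1}^H\frac{1-\cos t\omega}{t^2}.
$$
Since $\langle u,P_i^tu\rangle=\int\cos(t\omega)\,d\mu_u$, we have $\lambda\|u\|^2+\mathcal E_i(u)=\int(\lambda+\psi)\,d\mu_u$. By Cauchy–Schwarz in the spectral representation,
$$
\langle g,u\rangle^2\le\int\frac{d\mu_g}{\lambda+\psi}\cdot\int(\lambda+\psi)\,d\mu_u .
$$
It remains to bound the first integral.

For $t\le H$, the variance of a $t$-step average of $g$ is
$$
\int F_t\,d\mu_g\le\frac vt,\qquad\text{where }F_t(\omega)=\frac{1-\cos t\omega}{t^2(1-\cos\omega)}.\tag{3}
$$
In particular, $\mu_g$ has mass at most $v$. Since $F_t\ge4/\pi^2$ on $|\omega|\le\pi/t$,
$$
\mu_g\{|\omega|\le\pi/t\}\le\frac{\pi^2v}{4t}.\tag{4}
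$$
The frequencies $|\omega|\le\pi/H$ therefore contribute at most $3v/(H\lambda)$.

Now let $|\omega|>\pi/H$. Each of the first $\lfloor\pi/|\omega|\rfloor$ terms of $\psi$ is at least $2\omega^2/\pi^2$, so $\psi\ge|\omega|/\pi$. The corresponding infinite series sums to $\pi|\omega|/2-\omega^2/4$, and its tail beyond $H$ is at most $2/H$. Thus
$$
\psi=\frac{\pi|\omega|}2(1-e),\qquad0\le e\le\frac{|\omega|}{2\pi}+\frac4{\pi H|\omega|}.
$$
Using $1\le(1-e)^2+2e$ and then $1-\cos\omega\le\omega^2/2$, we obtain
$$
\frac1\psi\le\frac{4\psi}{\pi^2\omega^2}+\frac{2e}\psi\le\frac2{\pi^2}\sum_{t=1}^HF_t+1+\frac8{H\omega^2}.
$$

By (3), the first term integrates to at most $2v(1+\ln H)/\pi^2$, and the second to at most $v$. For the third, cover $\{|\omega|>\pi/H\}$ by the shells $\pi2^{-j-1}<|\omega|\le\pi2^{-j}$ with $1\le2^j<H$. By (4), the integral of $\omega^{-2}$ over shell $j$ is at most $2^jv$. The third term thus contributes at most $16v$. Adding the contributions proves the lemma. ∎

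### B.2 Completion of the proof

Centre $f$ and each $f_i$. Apply Lemma 8 to $f_i$ with $\lambda/m$ in place of $\lambda$, and sum over $i$ using Cauchy–Schwarz. This verifies the hypothesis of Lemma 7 with
$$
R=\Big(\frac2{\pi^2}\ln n+18+\frac{3m}{n\lambda}\Big)\sum_iv_n(P_i,f_i).
$$
Put $\lambda=2\delta/n$ and $a=4\pi^{-2}\ln n+36$. Then
$$
\operatorname{Var}\hat f\le\frac{(1+\delta)(a+3m/\delta)}n\sum_iv_n(P_i,f_i).
$$
Choosing $\delta=\sqrt{3m/a}$ gives (1). For (2), take $f_i=c_if$, where the $c_i$ are proportional to $1/v_n(P_i,f)$ and sum to one. ∎

## C Proof of Theorem 3

### C.1 Upper bound

The expected number of draws is at most $mn(1+\ln n)\le B$. By (1) and $v_n\le v_B$, the price is at most $B\Gamma/n=(4m/\pi^2+o(1))\ln^2B$. ∎

### C.2 Lower bound for all methods

Let $p=1/(4B)$. On $\mathbb Z+\frac12$, set $\Pi(x)=\frac p2(1-p)^{|x|-1/2}$, and define the following kernels.

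- From $x<0$, the kernel $P_1$ moves to $x+1$. From $x>0$, it moves to $x+1$ with probability $1-p$. Otherwise it *jumps* to an independent draw from $\Pi(\cdot\mid x<0)$.
- Each of $P_2,\dots,P_m$ draws from $\Pi$ conditioned on the sign of the current state.

To check that $P_1$ preserves $\Pi$, note that the mass entering a state $x>\frac12$ is $(1-p)\Pi(x-1)=\Pi(x)$. The mass entering $\frac12$ is $\Pi(-\frac12)=\Pi(\frac12)$. The mass entering $x<0$ is $\Pi(x-1)+p\Pi(x)=\Pi(x)$.

Consider the two test functions
$$
f(x)=\frac1x,\qquad f'(x)=\frac1x+2\Delta\,1\{x<0\},
$$
where
$$
\Delta=\Pi(f\mid x>0)=\sum_{k\ge1}\frac{p(1-p)^{k-1}}{k-1/2}\ge p\ln\frac1p .
$$
They agree on the positive states, while $\Pi f=0$ and $\Pi f'=\Delta$.

*The kernel $P_2$ is efficient for $f'$.* The conditional mean of $f'$ is $\Delta$ for both signs, so its successive values under $P_2$ are uncorrelated. Moreover, $f'-\Delta=f-\mathbb E[f\mid\operatorname{sign}x]$. Since $\sum_xx^{-2}=\pi^2$, we get $v_B(P_2,f')\le\Pi f^2\le\pi^2p/2$.

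*The kernel $P_1$ is efficient for $f$.* For each integer $k\ge1$, telescoping gives $\sum_x\frac1{x(x+k)}=0$. Hence $w_s(x)=\sum_{j=0}^{s-1}(x+j)^{-1}$ satisfies $\sum_xw_s(x)^2=\pi^2s$.

Fix $t\le B$. Start the $P_1$-chain from a law that is pointwise at most $p$, and let $\tau$ be the time of its first jump. From any state, $\Pr(\tau=s)\le p$. For $t'\le t$, it follows that
$$
\mathbb E\Big(\sum_{0\le s<t'\wedge\tau}f(X_s)\Big)^2\le p\sum_x\Big(w_{t'}(x)^2+p\sum_{s<t'}w_s(x)^2\Big)\le\tfrac54\pi^2pt .
$$
Both $\Pi$ and the law just after a jump are pointwise at most $p$. The probability of at least $j$ jumps by time $t$ is at most $(pt)^j\le4^{-j}$, and the state after a jump is independent of the past. Splitting the stationary sum at the jumps therefore gives
$$
\Big\|\sum_{s=0}^{t-1}f(X_s)\Big\|\le\sum_{j\ge0}2^{-j}\sqrt{\tfrac54\pi^2pt}=\sqrt{5\pi^2pt}.
$$
Thus $v_B(P_1,f)\le5\pi^2p$.

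*The two problems cannot be reliably distinguished.* Run the method on $f$ and on $f'$ with the same randomness. The runs coincide on the event $A$ that no negative state is ever generated. The initial state is negative with probability $1/2$. Each draw from a positive state is negative with conditional probability at most $p$, however that state and the kernel were chosen. Hence $\Pr(A)\ge\frac12-pB=\frac14$.

On $A$, the common output $y$ satisfies $y^2+(y-\Delta)^2\ge\Delta^2/2$. One of the two mean squared errors is therefore at least $\Delta^2/16$, and the price is at least
$$
\frac{B\Delta^2}{16\cdot5\pi^2p}\ge\frac{\ln^2(4B)}{320\pi^2}\ge\frac{\ln^2B}{3200}.\qquad∎
$$

### C.3 Sharp lower bound for nonadaptive linear methods

Some index is used at most $B/m$ times in expectation. Relabel it as $1$. For large $B$, put
$$
\epsilon=\frac{\ln B}B,\qquad\omega_0=\frac1{\ln B},\qquad\rho=\frac{1-\epsilon}{1+\epsilon}.
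$$
Let $\Pi$ be the law of the centred Gaussian sequence $(x_k)_{k\in\mathbb Z}$ with covariance $\rho^{|k-l|}$. Its spectral density with respect to $d\omega/(2\pi)$ is
$$
s(\omega)=\big(\epsilon\cos^2(\omega/2)+\epsilon^{-1}\sin^2(\omega/2)\big)^{-1}.
$$
Write $z=x_0$. Let $P_1$ shift the sequence by one place. Let each other kernel redraw the sequence from $\Pi$ conditioned on $z$.

Let $f$ be the linear functional of the sequence with transfer function $1\{|\omega|\le\omega_0\}/\sqrt{s(\omega)}$. Under $P_1$ its spectral density is at most one, so $v_B(P_1,f)\le1$. Also $\|f\|^2=\omega_0/\pi$, and
$$
\Delta:=\langle f,z\rangle=\frac1\pi\int_0^{\omega_0}\sqrt{s(\omega)}\,d\omega\ge\frac1\pi\int_0^{\omega_0}\frac{d\omega}{\sqrt{\epsilon+\omega^2/(4\epsilon)}}\ge\frac{2\sqrt\epsilon}\pi\ln\frac{\omega_0}\epsilon .
$$
The residual $f'=f-\Delta z$ is independent of $z$. Hence $P_2f'=0$ and $v_B(P_2,f')=\|f'\|^2\le\omega_0/\pi$.

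Let $\mathcal P$ be the price of the method. By linearity, $\Delta\hat z=\hat f-\hat f'$. Therefore
$$
\Delta\sqrt{\mathbb E\hat z^2}\le\sqrt{\mathcal P/B}\,\big(1+\sqrt{\omega_0/\pi}\big).\tag{5}
$$

To bound $\mathbb E\hat z^2$ from below, condition on the method's selections and weights. The draws form a rooted tree. Since $P_1$ is deterministic, we may repeatedly merge $P_1$-children of the same vertex and add their weights. The $P_1$-edges then form disjoint paths, each starting at the root or at a conditionally redrawn state. Let $b$ be the number of these edges.

Along a $P_1$-edge $u\to w$, we have $z_w=\rho z_u+\xi_w$. Along any other edge, $z_w=z_u$. The root value and the innovations $\xi_w\sim N(0,1-\rho^2)$ are independent. Set
$$
W=z_{\mathrm{root}}+\frac1{1+\rho}\sum_w\xi_w .
$$
Induction from the root gives $\mathbb E[Wz_u]=1$ at every vertex, and $\mathbb EW^2=1+b\epsilon$. The weights sum to one, so $\mathbb E[W\hat z]=1$. By Cauchy–Schwarz, the conditional second moment of $\hat z$ is at least $1/(1+b\epsilon)$. Jensen's inequality then gives $\mathbb E\hat z^2\ge1/(1+\epsilon B/m)$.

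Substituting in (5) yields
$$
\mathcal P\ge\frac4{\pi^2}\cdot\frac{\epsilon B}{1+\epsilon B/m}\cdot\frac{\ln^2(\omega_0/\epsilon)}{(1+\sqrt{\omega_0/\pi})^2}=\Big(\frac{4m}{\pi^2}-o(1)\Big)\ln^2B.\qquad∎
$$

## D Proofs of Theorem 4 and Corollary 5

*Proof of Theorem 4.* Centre $f$. For $u\in L^2(\Pi)$, let $\bar u$ be its conditional expectation given the chains outside the fixed leg, and put $u'=u-\bar u$. Both $P_1=P_F$ and its adjoint fix $\bar u$, so $\mathcal E_1(u)=\mathcal E_1(u')$. Since $\Pi$ is a product, Assumption A applies conditionally and gives $\|P_F^tu'\|\le\|u'\|/2$ for all $t\ge t_*$. Consequently,
$$
\mathcal E(u)\ge\mathcal E_1(u')\ge\frac{\|u'\|^2}2\sum_{t=t_*}^Ht^{-2}\ge\frac{\|u'\|^2}{4t_*}\ge\frac{\|u'\|^2}{2H}.\tag{6}
$$

For part 1, note that $\langle f,u\rangle=\langle f,u'\rangle$. Lemma 8 with $\lambda=1/(2H)$, followed by (6), gives
$$
\langle f,u\rangle^2\le2v_H(P_F,f)\big(2\pi^{-2}\ln H+24\big)\,\mathcal E(u).
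$$
Apply Lemma 7 and let its parameter $\lambda$ tend to zero.

For part 2, rescale so that $b=1$. Since $f$ is centred and independent of $\bar u$, every $u$ with $\|u\|=1$ satisfies
$$
|\Pi(fu^2)|=|\Pi(f(u^2-\bar u^2))|\le2\|u'\|.
$$
By (6), for every real $\theta$,
$$
\langle u,(L+\theta f)u\rangle\le2|\theta|\|u'\|-\frac{\|u'\|^2}{4t_*}\le4t_*\theta^2 .
$$
Differentiating the squared norm along the semigroup shows that $\|e^{n(L+\theta f)}\|\le e^{4nt_*\theta^2}$. The Feynman–Kac formula then gives $\mathbb E_\Pi e^{\theta\hat f}\le e^{4t_*\theta^2/n}$. Integrating over $\theta\sim N(0,n/(16t_*))$, we obtain
$$
\mathbb E_\Pi\exp\big(n\hat f^2/(32t_*)\big)\le\sqrt2 .
$$
The laws of the paths started from $\nu$ and from $\Pi$ have relative entropy $\mathrm{KL}(\nu\|\Pi)$. The entropy inequality $\mathbb E_\nu Z\le\mathrm{KL}(\nu\|\Pi)+\ln\mathbb E_\Pi e^Z$ completes the proof. ∎

*Proof of Corollary 5.* By Hölder's inequality, $\int q^{1-\beta}\pi_1^\beta\le1$. The divergence from a distribution $\nu$ to any distribution on a leg with reference $q$ is therefore at most $\mathrm{KL}(\nu\|q)+\mathrm{KL}(\nu\|\pi_1)$. Summing over the chains shows that, conditionally on earlier rounds, the initial divergence in round $r$ is at most $Cr$ for a deterministic constant $C$.

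For large $r$, apply Theorem 4(2) to each coordinate of the truncated statistic, with $b=2r$. This gives
$$
\mathbb E\big|\hat\eta_r-\pi_1(\eta\,1\{|\eta|\le r\})\big|^2=O(r^32^{-r}).
$$
These bounds are summable. Together with dominated convergence, they imply $\hat\eta_r\to\pi_1\eta$ almost surely.

The map $\phi\mapsto\mathbb E_\phi\eta$ is a homeomorphism onto an open set. Hence the moment equations eventually have solutions, and these converge to $\phi_{\mathrm{KL}}$. The function $\phi\mapsto\mathrm{KL}(q_{\phi_1}\|q_\phi)$ is finite and continuous, so the solutions are eventually all accepted. ∎

## E Proof of Proposition 6

Centre $f$ under $\pi_1$. For $0<\rho<1$, let $c(x)=(1-\rho x)/(1+\rho x)$. This function is positive and operator decreasing on $[-1,1]$.

For self-adjoint contractions $A$ and $G$, put $Y=c(A)$ and $W=c(G)$. Then
$$
I-\rho^2GA=2(I+W)^{-1}(W+Y)(I+Y)^{-1}.
$$
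Inverting and expanding gives
$$
\|f\|^2+2\sum_{t\ge1}\rho^{2t}\langle f,(GA)^tf\rangle=\langle f,(W+Y)^{-1}f\rangle+\langle f,(W^{-1}+Y^{-1})^{-1}f\rangle.\tag{7}
$$

A sweep of stabilized PT has the form $GA$. Here $A$ is the swap step that joins the target to the fixed leg, and $G$ is the other swap step with exploration on both sides. Use subscripts $F$, $T$ and $V$ for the non-target fixed chains, the target, and the non-target variational chains. Then
$$
A=A_0\otimes A_V,\qquad G=G_F\otimes G_{TV},\qquad G_F=K_FS_FK_F,\qquad G_{TV}\preceq K_T^2\otimes I,
$$
where $K_T$ is the exploration kernel of the target. A sweep of standard NRPT is $G_0A_0$, with $G_0=G_F\otimes K_T^2$.

*First term of (7).* On the nonnegative spectral subspace of $G_F$, we have $G\preceq G_0\otimes I$. On its complement, both operators have norm at most $1-2\epsilon$, so their images under $c$ lie between $\kappa^{-1}I$ and $\kappa I$. Hence $c(G)\succeq\kappa^{-2}c(G_0)\otimes I$.

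The functions of $(x_F,x_T)$ form an invariant subspace for both $A$ and $G_0\otimes I$. Let $u_0$ be the projection of $u$ onto it. Then
$$
\langle u,(W+Y)u\rangle\ge\kappa^{-2}\langle u_0,(c(G_0)+c(A_0))u_0\rangle,\qquad\langle f,u\rangle=\langle f,u_0\rangle .
$$
Now use $\langle f,M^{-1}f\rangle=\sup_u\{2\langle f,u\rangle-\langle u,Mu\rangle\}$. The first term of (7) is at most $\kappa^2$ times the corresponding term for standard NRPT, and hence at most $\kappa^2$ times the whole of (7) for that sampler.

*Second term of (7).* This term equals
$$
\inf_g\{\langle g,Wg\rangle+\langle f-g,Y(f-g)\rangle\}.
$$
Let $x'$ be the state of the target's neighbour in the fixed leg, and take $g=\mathbb Ef(x')-f(x')$. Then $\|g\|^2\le1$ and $g$ depends only on $x_F$, so $\langle g,Wg\rangle\le\kappa$. The function $f-g$ is symmetric in $x'$ and $x_T$, so it is fixed by $A$. Its contribution is $\frac{1-\rho}{1+\rho}\|f-g\|^2$, which vanishes as $\rho\uparrow1$. Combining the two terms proves the proposition. ∎
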